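\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Powers of the Jensen-Shannon divergence on subfamilies]{Metrization of powers of the Jensen-Shannon divergence on subfamilies: a second threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okamura proved that, for $\alpha>1/2$, the $\alpha$-th power of the Jensen-Shannon divergence is not a metric on the set of all distributions on $n\ge2$ symbols.
We show that it is not a metric on any uncountable subfamily, and that there is a second threshold at $\alpha=1$.
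For $1/2<\alpha<1$, it is a metric on some infinite subfamilies.
If all probabilities are required to be at least $\eps/n$, where $\eps\le 1/2$, then the largest such subfamily has $(\Theta(\log(1/\eps)))^{n-1}$ members, with constants depending only on $\alpha$.
For $\alpha\ge1$, it is a metric only on finite subfamilies, and the largest size lies between $e^{cn/\alpha^2}$ and $n^{Cn}$.
We also prove a local finiteness theorem for regular $f$-divergences between Cauchy distributions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many procedures in statistics and machine learning compare probability distributions through a divergence.
The Jensen-Shannon divergence (JSD) is a frequent choice because, unlike the Kullback-Leibler divergence from which it is built, it is symmetric and bounded (\cite{Lin}).
Search and clustering algorithms often need the triangle inequality as well.
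The square root of the JSD has this property (\cite{ES,OV}), and it is even a Hilbertian metric (\cite{FT}).

Os\'an, Bussandri, and Lamberti \cite{OBL} conjectured that no power with exponent $\alpha>1/2$ is a metric on the multinomial distributions.
Okamura \cite[Theorem 3.1]{Okamura} proved this by finding three distributions which violate the triangle inequality.
An algorithm, however, may need the inequality only on a particular model, codebook or data set, and such a family can avoid any given triple.
This leads to the following question: how large can a family of distributions on $n$ symbols be, if the $\alpha$-th power of the JSD is a metric on it?

The closest earlier results which we know concern normed spaces.
Danzer and Gr\"unbaum \cite{DG} showed that a subset of $\mathbb R^n$ without obtuse angles has at most $2^n$ points.
These are exactly the sets on which the squared Euclidean distance is a metric.
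Le Donne, Rajala, and Walsberg \cite{LRW} showed that if the $p$-th power of the distance is a metric on a subset of an $n$-dimensional normed space, where $p>1$, then the size of the subset is bounded in terms of $n$ and $p$.
They use a theorem of Erd\H{o}s and F\"uredi \cite{EF} on large angles, whose bounds are doubly exponential in $n$.
See \cite{LOZ,DT} for related results in other metric spaces.
The theorems of \cite{DG,LRW} do not apply to the JSD, since the Hilbert space of \cite{FT} is infinite-dimensional.

Our main result, Theorem \ref{thm:main}, shows that the answer for the JSD changes twice.
For $\alpha\le1/2$, the whole simplex is admissible, as recalled above.
For $1/2<\alpha<1$, every admissible family is countable and can accumulate only at the boundary of the simplex.
In contrast with \cite{LRW}, infinite admissible families exist, and we determine their maximal order of growth near the boundary.
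For $\alpha\ge1$, every admissible family has at most $n^{Cn}$ members.
Thus, for each $\alpha>1/2$, a violating triple occurs in every uncountable family, and Okamura's theorem is the case of the whole simplex.

For fixed $\alpha\in(1/2,1)$, our upper and lower bounds agree up to a constant factor per symbol.
For large $n$, we also find the correct order of the logarithm of the maximal size as $\alpha$ decreases to $1/2$.
For $\alpha\ge1$, a factor $\log n$ remains between the exponents of the two bounds, and we do not close this gap.
The upper bounds do not use \cite{EF}.
They come from a volume comparison which treats many distance scales at once, together with an analysis of the logarithmic singularity of the JSD at the boundary.

Section \ref{sec:Cauchy} gives a corresponding extension of Okamura's theorem on $f$-divergences between Cauchy distributions.
There an adaptation of the argument of \cite{LRW} is enough.
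Appendix \ref{sec:vectors} contains two standard facts on Euclidean vectors.

\section{Framework}\label{sec:framework}

We write $\log$ for the natural logarithm.
The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.
For $n\ge2$ and $0<\eps\le1/2$, let
\[ \cP_n:=\Big\{x\in(0,\infty)^n:\sum_i x_i=1\Big\},\qquad
\cP_{n,\eps}:=\{x\in\cP_n: x_i\ge\eps/n\text{ for all }i\}. \]
It is convenient to work with twice the JSD:
\[ J(x,y):=2D_{JS}(x:y)=\sum_{i=1}^n j(x_i,y_i),\qquad
j(a,b):=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}. \]
By \cite{ES,OV}, $d:=\sqrt J$ is a metric on $\cP_n$.

We call $S\subset\cP_n$ an {\it $\alpha$-metric set} if $D_{JS}^\alpha$, or equivalently $J^\alpha$, is a metric on $S$.
For $\mathcal A\subset\cP_n$, let $N_\alpha(\mathcal A)$ be the supremum of the cardinalities of the $\alpha$-metric subsets of $\mathcal A$.
Since $t\mapsto t^{s}$ is subadditive for $0<s\le1$, an $\alpha$-metric set is $\alpha'$-metric whenever $0<\alpha'\le\alpha$.

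We need three properties of $j$. Taylor expansion gives
\[ j(a,b)=(a+b)\sum_{k\ge1}\frac{1}{2k(2k-1)}\Big(\frac{a-b}{a+b}\Big)^{2k}. \]
This implies the known comparison with the triangular discrimination (\cite{Topsoe}),
\begin{equation}\label{eq:compare}
\frac{(a-b)^2}{2(a+b)}\le j(a,b)\le\frac{(a-b)^2}{a+b}\le|a-b|.
\end{equation}
In particular,
\begin{equation}\label{eq:far}
a\le12\,j(a,b)\quad\text{if }a\ge2b.
\end{equation}
Finally, let $\kappa_w(a,b):=j(a,w)+j(b,w)-j(a,b)$.
Since $\partial_b j(a,b)=\log\frac{2b}{a+b}$, we have, with oriented integrals,
\begin{equation}\label{eq:kappa}
\kappa_w(a,b)=\int_w^b\log\frac{a+t}{w+t}\,dt=\int_w^b\int_w^a\frac{ds\,dt}{s+t}.
\end{equation}
Hence $\kappa_w(a,b)\ge0$ unless $w$ lies strictly between $a$ and $b$, and
\begin{equation}\label{eq:negative}
\kappa_w(a,b)\ge-w\log(a/w)\quad\text{if }b<w<a.
\end{equation}

\section{Metrization of Jensen-Shannon divergences on families of multinomial distributions}\label{sec:multi}

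The following is the main theorem.

\begin{Thm}\label{thm:main}
There are absolute constants $C,c>0$ such that the following statements hold for every $n\ge2$.

\noindent{\rm (i)} Let $1/2<\alpha<1$. There is $c_\alpha>0$, depending only on $\alpha$, such that for every $0<\eps\le1/2$,
\[ \Big(c_\alpha\log\frac1\eps\Big)^{n-1}\le N_\alpha(\cP_{n,\eps})\le\exp\Big(\frac{Cn}{2\alpha-1}\Big)\Big(\log\frac1\eps\Big)^{n-1}. \]
Every $\alpha$-metric subset of $\cP_n$ is countable and has no accumulation point in $\cP_n$, and infinite $\alpha$-metric subsets of $\cP_n$ exist.

\noindent{\rm (ii)} Let $\alpha\ge1$. Then
\[ \exp(cn/\alpha^2)\le N_\alpha(\cP_n)\le(Cn^8)^n. \]

\noindent{\rm (iii)} Let $1/2<\alpha<1$ and $n\ge C\log\frac1{2\alpha-1}$. Then
\[ N_\alpha(\cP_{n,1/2})\ge\exp\Big(\frac{cn}{2\alpha-1}\Big). \]
\end{Thm}

Both upper bounds will be reduced to sets of a special kind.
For $x,y\in\cP_n$, let
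\[ I(x,y):=\{i: x_i>2y_i\text{ or }y_i>2x_i\}. \]
We call $S\subset\cP_n$ {\it tame} if
\begin{equation}\label{eq:tame}
\sum_{i\in I(x,y)}(x_i+y_i)\le\frac{J(x,y)}{128}\quad\text{for all }x,y\in S.
\end{equation}

\begin{Prop}\label{prop:tame}
Let $1/2<\alpha\le1$ and $\gamma:=2\alpha-1$.
A tame $\alpha$-metric set $S\subset\cP_n$ has at most $e^{Cn/\gamma}$ elements.
\end{Prop}

\begin{proof}
Both hypotheses pass to subsets, so we may assume that $S$ is finite and $|S|\ge2$.
If $\alpha>3/4$, we replace $\alpha$ by $3/4$, which changes only $C$.
Thus we may assume that $\gamma\le1/2$.

{\it Step 1: a decomposition into scales.}
Diameters and balls refer to $d$.
Let $r_k:=2^{-k}\operatorname{diam}S$ and $S_0:=S$.
Suppose that $S_k$ is defined and has diameter at most $r_k$.
Let $T_k$ be a maximal subset of $S_k$ whose mutual distances exceed $r_k/4$.
The closed balls of radius $r_k/4$ centered at the points of $T_k$ cover $S_k$.
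Let $S_{k+1}$ be the largest of their intersections with $S_k$.
Then $\operatorname{diam}S_{k+1}\le r_{k+1}$ and $|S_k|\le|T_k||S_{k+1}|$.
For some $K$, the set $S_K$ consists of one point $y$. Hence
\begin{equation}\label{eq:product}
|S|\le\prod_{k=0}^{K-1}|T_k|,\qquad d(x,y)\le r_k\ \text{ for }x\in T_k.
\end{equation}

{\it Step 2: linearization at $y$.}
For $x\in S$, define $\theta(x),u(x)\in\mathbb R^n$ by
\[ \theta_i(x):=\log\frac{x_i+y_i}{2y_i},\qquad u_i(x):=\min\{x_i,2y_i\}-y_i. \]
We claim that, for an absolute constant $A\ge1$,
\begin{equation}\label{eq:cross}
|\langle\theta(x),u(z)\rangle|\le A\,r_kr_l\min\{1,2^{-\gamma(l-k)}\},\quad x\in T_k,\ z\in T_l,
\end{equation}
and
\begin{equation}\label{eq:sep}
\langle\theta(z)-\theta(z'),u(z)-u(z')\rangle\ge r_k^2/96,\quad z,z'\in T_k,\ z\ne z'.
\end{equation}

The inequality $|\log(a/b)|\le|a-b|/\sqrt{ab}$ and \eqref{eq:compare} give $y_i\theta_i(x)^2\le j(x_i,y_i)$.
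We also have
\begin{equation}\label{eq:u}
u_i(z)^2/y_i\le6\,j(z_i,y_i),
\end{equation}
by \eqref{eq:compare} if $z_i\le2y_i$ and by \eqref{eq:far} otherwise.
By the Cauchy-Schwarz inequality, $|\langle\theta(x),u(z)\rangle|\le\sqrt6\,r_kr_l$.
This proves \eqref{eq:cross} for $l\le k$.

Let $l>k$, and write $R:=r_k$, $r:=r_l$ and $g_i(t):=\log\frac{x_i+t}{y_i+t}$.
By \eqref{eq:kappa},
\[ \Gamma:=J(x,y)+J(z,y)-J(x,z)=\sum_i\int_{y_i}^{z_i}g_i(t)\,dt. \]
The numbers $J(x,y)^\alpha$ and $J(x,z)^\alpha$ are at most $(2R)^{2\alpha}$.
Since $S$ is $\alpha$-metric, they differ by at most $r^{2\alpha}$.
The mean value theorem for $t\mapsto t^{1/\alpha}$ yields
\begin{equation}\label{eq:Gamma}
|\Gamma|\le r^2+\alpha^{-1}(2R)^{2-2\alpha}r^{2\alpha}\le5Rr(r/R)^\gamma.
\end{equation}

We compare $\Gamma$ with $\langle\theta(x),u(z)\rangle$.
Let $\bar z_i:=\min\{z_i,2y_i\}$.
Since $g_i(y_i)=\theta_i(x)$ and $|g_i'(t)|\le1/t$,
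\[ \Big|\int_{y_i}^{\bar z_i}g_i(t)\,dt-\theta_i(x)u_i(z)\Big|
\le\bar z_i\log\frac{\bar z_i}{y_i}-\bar z_i+y_i\le\frac{u_i(z)^2}{y_i}. \]
By \eqref{eq:u}, these errors add up to at most $6r^2$.
It remains to estimate the integrals over $[2y_i,z_i]$ for $i\in B:=\{i:z_i>2y_i\}$.
By \eqref{eq:far}, each $i\in B$ satisfies $z_i\le12j(z_i,y_i)$ and $x_i\le z_i+12j(x_i,y_i)$.
Therefore $\sum_Bz_i\le12r^2$ and $\sum_Bx_i\le24R^2$.
For $t\ge2y_i$, we have
\[ -1\le g_i(t)\le\log(1+x_i/t)\le4(x_i/t)^{1/4}. \]
By H\"older's inequality,
\[ \sum_{i\in B}\int_{2y_i}^{z_i}|g_i(t)|\,dt\le\sum_{i\in B}\Big(z_i+\frac{16}3x_i^{1/4}z_i^{3/4}\Big)\le CRr(r/R)^{1/2}. \]
Since $\gamma\le1/2$, these estimates and \eqref{eq:Gamma} prove \eqref{eq:cross}.

We turn to \eqref{eq:sep}.
Every coordinate contributes a nonnegative amount to its left-hand side, because $\theta_i(x)$ and $u_i(x)$ are nondecreasing in $x_i$.
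Let $I:=I(z,y)\cup I(z',y)$.
If $i\notin I$, then $z_i,z_i'\in[y_i/2,2y_i]$, and the contribution is
\[ (z_i-z_i')\log\frac{z_i+y_i}{z_i'+y_i}\ge\frac{(z_i-z_i')^2}{3y_i}\ge\frac{j(z_i,z_i')}3. \]
If $i\in I(z,y)\setminus I(z',y)$, then $z_i+z_i'\le2(z_i+y_i)$, and the same holds with $z$ and $z'$ interchanged.
Hence \eqref{eq:compare} and \eqref{eq:tame} give
\[ \sum_{i\in I}j(z_i,z_i')\le2\sum_{i\in I(z,y)}(z_i+y_i)+2\sum_{i\in I(z',y)}(z_i'+y_i)\le\frac{r_k^2}{32}. \]
Since $J(z,z')>r_k^2/16$, we obtain \eqref{eq:sep}.

{\it Step 3: volume comparison.}
The bound \eqref{eq:cross} decays in one direction only. We correct this by weights.
For $x\in T_k$, let
\[ \Theta_k(x):=2^{-\gamma k/2}\,\theta(x)/r_k,\qquad U_k(x):=2^{\gamma k/2}\,u(x)/r_k. \]
Then
\begin{equation}\label{eq:twosided}
|\langle\Theta_k(x),U_l(z)\rangle|\le A\,2^{-\gamma|k-l|/2},\quad x\in T_k,\ z\in T_l.
\end{equation}
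Choose a positive integer $q\le C/\gamma$ such that $2A\sum_{s\ge1}2^{-\gamma qs/2}\le1/768$.
Let $E$ be a nonempty residue class modulo $q$ in $\{0,\dots,K-1\}$.
Define a seminorm on $\mathbb R^n$ by
\[ \|v\|:=\max\{|\langle\Theta_k(x),v\rangle|:k\in E,\ x\in T_k\}. \]
To each $\mathbf z=(z^k)_{k\in E}\in\prod_{k\in E}T_k$, associate $V(\mathbf z):=\sum_{k\in E}U_k(z^k)$.
By \eqref{eq:twosided}, $\|V(\mathbf z)\|\le2A$.
If $\mathbf z$ and $\mathbf w$ differ at the index $k$, then \eqref{eq:sep} and \eqref{eq:twosided} give
\[ \langle\Theta_k(z^k)-\Theta_k(w^k),V(\mathbf z)-V(\mathbf w)\rangle\ge\frac1{96}-\frac4{768}=\frac1{192}. \]
Hence $\|V(\mathbf z)-V(\mathbf w)\|\ge1/384$.

The quotient of $\mathbb R^n$ by the kernel of $\|\cdot\|$ is a normed space of dimension at most $n$.
In this space, the open balls of radius $1/768$ around the points $V(\mathbf z)$ are disjoint and lie in a ball of radius $2A+1/768$.
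Comparing volumes, we get $\prod_{k\in E}|T_k|\le(1+1536A)^n$.
There are at most $q$ classes $E$, so \eqref{eq:product} gives $|S|\le(1+1536A)^{qn}$.
\end{proof}

The next proposition contains the difference between $\alpha<1$ and $\alpha\ge1$.
It says that each point of a $1$-metric set sees only polynomially many distance scales.

\begin{Prop}\label{prop:scales}
Let $S\subset\cP_n$ be a $1$-metric set and let $y\in S$.
Then $\lfloor\log_2J(x,y)\rfloor$ takes at most $Cn^4$ values as $x$ ranges over $S\setminus\{y\}$.
\end{Prop}

\begin{proof}
Let $Q:=2^{64n}$.
Let $x^1,\dots,x^m\in S\setminus\{y\}$ be such that the numbers $\Delta_k:=J(x^k,y)$ satisfy $\Delta_{k+1}\le\Delta_k/Q$.
Taking every $(64n+1)$-th value of $\lfloor\log_2J(x,y)\rfloor$ produces such a sequence.
It is therefore enough to prove that
\begin{equation}\label{eq:m}
m\le2n+4n(n+1)^2.
\end{equation}

For each $i$, at most two indices $k$ satisfy $\Delta_k/Q<y_i<Q\Delta_k$.
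We discard all these indices, at most $2n$ in total.
For each remaining $k$, let $F_k:=\{i:y_i\ge Q\Delta_k\}$, so that $y_i\le\Delta_k/Q$ for $i\notin F_k$.
The sets $F_k$ increase with $k$, and hence at most $n+1$ of them are distinct.

We give $k$ the label $0$ if $\sum_{i\in F_k}j(x^k_i,y_i)\ge\Delta_k/2$.
Otherwise, we choose $i\notin F_k$ with $j(x_i^k,y_i)\ge\Delta_k/(2n)$, and give $k$ the label $i$.
In this case $|x_i^k-y_i|\ge\Delta_k/(2n)>y_i$ by \eqref{eq:compare}, so
\begin{equation}\label{eq:label}
x_i^k\ge\Delta_k/(2n).
\end{equation}
Let $E$ be a set of at least two indices with the same set $F_k=F$ and the same label.
To prove \eqref{eq:m}, it suffices to show that $|E|\le4n$.

For $k,l\in E$, let
\[ G_{kl}:=\sum_{i\in F}\kappa_{y_i}(x_i^k,x_i^l),\qquad v_k:=\Big(\frac{x_i^k-y_i}{\sqrt{2y_i}}\Big)_{i\in F}. \]
If $i\in F$, then $j(x_i^k,y_i)\le y_i/Q$.
By \eqref{eq:far} and \eqref{eq:compare}, $|x_i^k-y_i|\le\tau y_i$, where $\tau:=3Q^{-1/2}$.
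Thus the integrand $1/(s+t)$ in \eqref{eq:kappa} equals $1/(2y_i)$ up to a relative error of at most $2\tau$.
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:Gram}
|G_{kl}-\langle v_k,v_l\rangle|\le2\tau|v_k||v_l|,\quad k,l\in E.
\end{equation}

Now let $k<l$ be in $E$, and let $\lambda:=\log(\Delta_k/\Delta_l)\ge\log Q>44n$.
The triangle inequality $J(x^k,y)\le J(x^k,x^l)+J(x^l,y)$ means that
\begin{equation}\label{eq:one}
G_{kl}+\sum_{i\notin F}\kappa_{y_i}(x_i^k,x_i^l)\le2\Delta_l.
\end{equation}
For $i\notin F$, we have $y_i\le\Delta_l/Q$, and $x_i^k,x_i^l\le12\Delta_k$ by \eqref{eq:far}.
The function $t\mapsto t\log(12\Delta_k/t)$ is increasing on $(0,\Delta_k]$, so \eqref{eq:negative} yields
\begin{equation}\label{eq:small}
\kappa_{y_i}(x_i^k,x_i^l)\ge-\frac{\Delta_l}Q\log\frac{12Q\Delta_k}{\Delta_l}\ge-\frac{3\lambda\Delta_l}Q\ge-\frac{\lambda\Delta_l}{16n^2}.
\end{equation}

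Suppose first that the label is $0$.
Then $G_{kk}\ge\Delta_k$, so $|v_k|^2\ge\Delta_k/2$ by \eqref{eq:Gram}, and similarly for $l$.
By \eqref{eq:one} and \eqref{eq:small},
\[ \frac{G_{kl}}{|v_k||v_l|}\le2(2+\lambda)e^{-\lambda/2}\le e^{-\lambda/4}\le Q^{-1/4}. \]

Suppose next that the label is $i\ge1$.
By \eqref{eq:label}, the positively oriented domain of integration in \eqref{eq:kappa} for $\kappa_{y_i}(x_i^k,x_i^l)$ contains the rectangle
\[ \frac{\Delta_l}{2n}\le s\le\frac{\Delta_k}{2n},\qquad\frac{\Delta_l}{4n}\le t\le\frac{\Delta_l}{2n}. \]
On this rectangle $s+t\le2s$, so $\kappa_{y_i}(x_i^k,x_i^l)\ge\lambda\Delta_l/(8n)$.
We insert this in \eqref{eq:one}, and use \eqref{eq:small} for the other coordinates outside $F$. This gives
\[ G_{kl}\le\Delta_l\Big(2-\frac\lambda{16n}\Big)<0. \]
In particular, $v_k$ and $v_l$ are nonzero, by \eqref{eq:Gram}.

In both cases, \eqref{eq:Gram} shows that the unit vectors $v_k/|v_k|$, $k\in E$, have pairwise inner products at most $Q^{-1/4}+2\tau\le1/(2n)$.
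Lemma \ref{lem:obtuse} gives $|E|\le4n$.
\end{proof}

We now partition a $1$-metric set into tame sets.
To do so, we record the size of each coordinate of a point only relative to the scales which that point sees.

\begin{Prop}\label{prop:color}
Every finite $1$-metric set $S\subset\cP_n$ is a union of at most $(Cn^8)^n$ tame sets.
\end{Prop}

\begin{proof}
Let $M$ be an integer with $n\le M\le Cn^4$ which bounds the number of values in Proposition \ref{prop:scales}.
Let $\delta$ be the subdominant ultrametric of $(S,d)$.
That is, $\delta(x,y)$ is the least possible length of the longest step in a chain of points of $S$ from $x$ to $y$.
We claim that
\[ \delta(x,y)\le d(x,y)<4^M\delta(x,y),\quad x\ne y. \]
The first inequality is clear.
Write $\delta_0:=\delta(x,y)$.
Along an optimal chain, $d(x,\cdot)$ starts at $0$ and increases by at most $\delta_0$ at each step.
If $d(x,y)\ge4^M\delta_0$, then it takes a value in each interval $[4^k\delta_0,2\cdot4^k\delta_0)$ with $0\le k\le M$.
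This gives $M+1$ values of $\lfloor\log_2J(x,\cdot)\rfloor$, which is impossible.
The claim follows.

Let $\nu(x,y):=\lfloor\log_2(\delta(x,y)^2)\rfloor$. Then
\begin{equation}\label{eq:nu}
2^{\nu(x,y)}\le J(x,y)<2^{\nu(x,y)+4M+1}.
\end{equation}
Let $W:=4M+10$, and let
\[ \Lambda(x):=\{k\in\mathbb Z:|k-\nu(x,z)|\le W\text{ for some }z\in S\setminus\{x\}\}. \]
By \eqref{eq:nu}, each element of $\Lambda(x)$ is within $W+4M$ of one of the at most $M$ values of $\lfloor\log_2J(x,\cdot)\rfloor$.
Hence $|\Lambda(x)|\le Cn^8$.
We color $x$ by the vector $\chi(x)$ with entries
\[ \chi_i(x):=|\{k\in\Lambda(x):2^k>x_i\}|,\quad1\le i\le n. \]
There are at most $(Cn^8)^n$ colors. We show that each color class is tame.

Let $x\ne y$ have the same color, and let $\nu:=\nu(x,y)$.
Both $\Lambda(x)$ and $\Lambda(y)$ contain all integers in $[\nu-W,\nu+W]$.
An element of $\Lambda(x)$ larger than $\nu+W$ comes from a point $z$ with $\delta(x,z)>\delta(x,y)$.
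For such $z$, the ultrametric inequality gives $\delta(y,z)=\delta(x,z)$.
By symmetry, $\Lambda(x)$ and $\Lambda(y)$ coincide on $[\nu-W,\infty)$.

Let $i\in I(x,y)$, say $x_i>2y_i$, and let $k:=\lfloor\log_2x_i\rfloor$.
Then $y_i<2^k\le x_i$, and $k\le\nu+W$ by \eqref{eq:far} and \eqref{eq:nu}.
If $k\ge\nu-W$, then
\[ \chi_i(y)\ge|\Lambda(y)\cap[k,\infty)|=|\Lambda(x)\cap[k,\infty)|=\chi_i(x)+1, \]
which is a contradiction.
Thus $k<\nu-W$, and $x_i<2^{\nu-W}\le2^{-W}J(x,y)$.
Summing over $i\in I(x,y)$, we obtain
\[ \sum_{i\in I(x,y)}(x_i+y_i)\le2n2^{-W}J(x,y)\le\frac{J(x,y)}{128}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it The upper bound in (i).}
For $x\in\cP_{n,\eps}$, let $b_i:=\lfloor\log_2(nx_i)\rfloor$.
If $x$ and $y$ have the same vector $(b_i)_i$, then $I(x,y)$ is empty.
Hence the points with a given vector form a tame set.

We count the possible vectors.
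Their positive parts satisfy $\sum_ib_i^+\le\sum_inx_i=n$, which leaves at most $\binom{2n}n\le4^n$ choices.
Their negative parts lie in $\{0,\dots,L\}$, where $L:=\lceil\log_2(1/\eps)\rceil$.
At least one negative part vanishes, because $\max_ix_i\ge1/n$.
Thus there are at most $4^nn(L+1)^{n-1}$ vectors.
Since $L+1\le5\log(1/\eps)$, the upper bound follows from Proposition \ref{prop:tame}.
Every point of $\cP_n$ has a neighborhood contained in some $\cP_{n,1/k}$, so the assertions on countability and accumulation points follow as well.

{\it The lower bound in (i).}
Let $\beta:=1-\alpha$, and let
\[ \Psi(a,b):=(a^\alpha+b^\alpha)^{1/\alpha}-a-b,\quad a,b\ge0. \]
This function is nonnegative, and it is superadditive by the reverse Minkowski inequality.
Hence it is nondecreasing in each variable.
By Bernoulli's inequality,
\begin{equation}\label{eq:Psi}
\Psi(a,b)\ge\alpha^{-1}b(a/b)^\beta-b\ge\beta\,b\,(a/b)^\beta,\quad a\ge b>0.
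\end{equation}
The inequality $J(x,z)^\alpha\le J(x,y)^\alpha+J(y,z)^\alpha$ is equivalent to
\begin{equation}\label{eq:wts}
-\sum_{i=1}^n\kappa_{y_i}(x_i,z_i)\le\Psi(J(x,y),J(y,z)).
\end{equation}
Choose $0<\rho\le\beta/24$, depending only on $\alpha$, so that $\log t\le\beta t^\beta/24$ for all $t\ge1/\rho$.
We verify \eqref{eq:wts} on the infinite set
\[ S:=\{x\in\cP_n:nx_i\in\{\rho,\rho^2,\rho^3,\dots\}\text{ for }1\le i\le n-1\}. \]

Let $x,y,z\in S$. For $i<n$, we claim that
\begin{equation}\label{eq:coordinate}
-\kappa_{y_i}(x_i,z_i)\le\tfrac12\Psi(j(x_i,y_i),j(y_i,z_i)).
\end{equation}
The left-hand side is nonpositive unless $y_i$ lies strictly between $x_i$ and $z_i$.
By symmetry, we may assume that $x_i>y_i>z_i$.
Then \eqref{eq:negative} and \eqref{eq:Psi} give
\[ -\kappa_{y_i}(x_i,z_i)\le y_i\log\frac{x_i}{y_i}\le\frac\beta{24}y_i\Big(\frac{x_i}{y_i}\Big)^\beta\le\frac12\Psi\Big(\frac{x_i}{12},\frac{y_i}{12}\Big), \]
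and \eqref{eq:coordinate} follows from \eqref{eq:far}.
By superadditivity, the first $n-1$ coordinates contribute at most half of the right-hand side of \eqref{eq:wts}.

The last coordinates lie in $[1-\rho,1]\subset[1/2,1]$.
By \eqref{eq:far},
\[ |x_n-y_n|\le\sum_{i<n}|x_i-y_i|\le12J(x,y), \]
and similarly for $z$.
Hence, by \eqref{eq:kappa} and \eqref{eq:Psi},
\begin{align*}
-\kappa_{y_n}(x_n,z_n)\le|x_n-y_n||z_n-y_n|&\le12\rho\min\{J(x,y),J(y,z)\}\\
&\le\tfrac12\Psi(J(x,y),J(y,z)).
\end{align*}
This proves \eqref{eq:wts}, so $S$ is an infinite $\alpha$-metric set.

Let $t:=\log(1/\eps)/\log(1/\rho)$.
Then $|S\cap\cP_{n,\eps}|=\lfloor t\rfloor^{n-1}$.
A single point is also an $\alpha$-metric set, and $\max\{1,\lfloor t\rfloor\}\ge t/2$.
Thus the lower bound holds with $c_\alpha:=1/(2\log(1/\rho))$.

{\it Proof of (ii).}
An $\alpha$-metric set is $1$-metric.
Propositions \ref{prop:color} and \ref{prop:tame} show that each of its finite subsets has at most $(Cn^8)^n$ elements.
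This gives the upper bound.

For the lower bound, let $\ell:=\lfloor n/2\rfloor$ and $\tau:=1/(4\alpha)$, and take $\Omega\subset\{-1,1\}^\ell$ as in Lemma \ref{lem:code}.
To $\omega\in\Omega$, associate the point of $\cP_{n,1/2}$ with
\[ x_{2i-1}=\frac{2+\omega_i}{2n},\qquad x_{2i}=\frac{2-\omega_i}{2n},\quad1\le i\le\ell, \]
and with $x_n=1/n$ if $n$ is odd.
On these points, $J$ is a constant multiple of the Hamming distance.
Therefore the ratio of any two nonzero values of $J$ is at most
\[ \frac{1+\tau}{1-\tau}\le e^{8\tau/3}\le2^{1/\alpha}, \]
and the points form an $\alpha$-metric set.
Any two points also form one, so
\begin{equation}\label{eq:code}
N_\alpha(\cP_{n,1/2})\ge\max\{2,\tfrac12e^{\ell/(32\alpha^2)}\}\ge e^{\ell/(64\alpha^2)}\ge e^{n/(192\alpha^2)}.
\end{equation}

{\it Proof of (iii).}
Let $\gamma:=2\alpha-1$.
If $\gamma>1/50$, the assertion follows from the case $\alpha=1$ of \eqref{eq:code}.
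Let $\gamma\le1/50$.
By taking $C$ large, we may assume that $\ell:=n-1\ge400\log(1/\gamma)$.
We add vectors at rapidly decreasing scales, as in the classical constructions of sets without large angles (cf.\ \cite{EF}).

Let $m:=\lfloor1/(50\gamma)\rfloor\ge1/(100\gamma)$.
By Lemma \ref{lem:code}, there are at least $\frac12e^{\ell/200}\ge25me^{\ell/400}$ unit vectors in $\mathbb R^\ell$ whose pairwise inner products lie in $[-1/10,1/10]$.
Choose disjoint sets $\Omega_1,\dots,\Omega_m$ of these vectors, each of size at least $e^{\ell/400}$, and let
\[ Y:=\Big\{\sum_{k=1}^m100^{-k}v_k:v_k\in\Omega_k\Big\}. \]
If the representations of $a,b\in Y$ first differ at the index $k$, then
\[ 100^k(a-b)=v_k-v_k'+\xi,\qquad\sqrt{1.8}\le|v_k-v_k'|\le\sqrt{2.2},\qquad|\xi|\le2/99. \]
Hence $1.32\le100^k|a-b|\le1.51$. In particular, $|Y|\ge e^{m\ell/400}\ge e^{cn/\gamma}$.

Let $a,b,a'\in Y$ be distinct, and consider the leading terms $v_k-v_k'$ of $a-b$ and of $a'-b$.
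Their inner product is at least $-0.4$ if the two indices differ, and at least $0.7$ if they agree.
The terms $\xi$ change this inner product by less than $0.07$.
Hence the cosine of the angle at $b$ exceeds $-1/2$.
Rescale the triangle so that its sides at $b$ have lengths $1$ and $t\le1$.
Then $t\ge100^{-m}$, so $t^\gamma\ge100^{-1/50}>0.9$.
The third side is at most $\sqrt{1+t+t^2}\le1+3t/4$, and
\[ (1+3t/4)^{1+\gamma}\le1+\tfrac34(1+\gamma)2^\gamma t\le1+0.8t<1+t^{1+\gamma}. \]
Thus $|a-b|^{2\alpha}$ satisfies the strict triangle inequality on all triples of distinct points of $Y$.

Identify $\mathbb R^\ell$ isometrically with $\{a\in\mathbb R^n:\sum_ia_i=0\}$, and let $o:=(1/n,\dots,1/n)$.
The Taylor expansion of $j$ gives
\[ \lim_{s\to0}s^{-2}J(o+sa,o+sb)=\frac n4|a-b|^2. \]
Since $Y$ is finite, $o+sY$ is an $\alpha$-metric subset of $\cP_{n,1/2}$ for all sufficiently small $s>0$.
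\end{proof}

\begin{Rem}
(i) For $\alpha\le3/4$, one can take $c_\alpha=c_{3/4}$.
Parts (i) and (iii) of the theorem then combine to give
\[ \log N_\alpha(\cP_{n,\eps})\asymp n\Big(\frac1{2\alpha-1}+\log\log\frac1\eps\Big) \]
with absolute implied constants, provided that $1/2<\alpha\le3/4$, $0<\eps\le1/3$, $n\ge2$ and $n\ge C\log\frac1{2\alpha-1}$.

(ii) The closed simplex is a union of fewer than $2^n$ relatively open faces, each of which is a point or a copy of some $\cP_k$.
Hence the countability assertion and Theorem \ref{thm:main} (ii) remain true when zero probabilities are allowed.

(iii) The alphabet has to be finite.
For an infinite binary sequence $\omega$, let $P_\omega$ give mass $2^{-k}$ to the prefix of $\omega$ of length $k$, for each $k\ge1$.
Then $D_{JS}(P_\omega:P_{\omega'})=2^{-l}\log2$, where $l$ is the length of the longest common prefix.
This is an ultrametric, so all its positive powers are metrics on this uncountable family.

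(iv) We do not know whether $N_1(\cP_n)\le C^n$.
The factor $n^{8n}$ enters only through Proposition \ref{prop:color}.
\end{Rem}

\section{Metrization of $f$-divergences on families of Cauchy distributions}\label{sec:Cauchy}

We identify the Cauchy density with location $\mu$ and scale $\sigma$ with the point $z=\mu+\sigma i$ of the upper half-plane $\mathbb H$, and denote it by $p_z$.
Let $d_{\mathbb H}$ be the hyperbolic distance.
For a convex function $f$ on $(0,\infty)$, let $D_f(z:w):=\int_{\mathbb R}f(p_w/p_z)\,p_z$.
Verd\'u's formula \cite[Theorem 10]{Verdu}, in the form given in \cite[Theorem 4.1]{Okamura}, states that
\[ D_f(z:w)=h(d_{\mathbb H}(z,w)),\qquad h(t):=\frac1\pi\int_0^\pi f\Big(\frac1{\cosh t+\sinh t\cos s}\Big)ds. \]
The next theorem has the same hypotheses as \cite[Theorem 4.2]{Okamura}, whose conclusion is that $D_f^\alpha$ is not a metric on the line $\mu=0$.

\begin{Thm}\label{thm:Cauchy}
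Let $\alpha>1/2$.
Suppose that $f$ is convex on $(0,\infty)$ and of class $C^2$ near $1$, with $f(1)=0$ and $f''(1)>0$.
There is a finite $N=N(f,\alpha)$ such that every set $S\subset\mathbb H$ on which $D_f^\alpha$ is a metric has at most $N$ points in each hyperbolic disc of radius $1$.
In particular, $S$ is countable.
\end{Thm}

\begin{proof}
We follow the large-angle argument of \cite{LRW}.
It is shown in the proof of \cite[Theorem 4.2]{Okamura} that $h(t)\to0$, $h'(t)\to0$ and $h''(t)\to f''(1)/2$ as $t\downarrow0$.
Let $\psi:=h^\alpha$ and $p:=2\alpha>1$.
Then $\psi(t)\sim Bt^p$ and $\psi'(t)\sim pBt^{p-1}$ for some $B>0$.
Choose $\varphi\in(0,\pi/2)$ and $\eta\in(0,1)$ with $(1-\eta)p\cos\varphi>1+\eta$.
Then choose $t_0>0$ such that
\[ \psi(t)\le(1+\eta)Bt^p,\qquad\psi'(t)\ge(1-\eta)pBt^{p-1},\qquad0<t\le t_0. \]

Suppose that distinct points $x,y,z\in S$ have mutual distances at most $t_0$, and that the hyperbolic angle at $y$ is at least $\pi-\varphi$.
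We may assume that $a:=d_{\mathbb H}(x,y)\ge b:=d_{\mathbb H}(y,z)$.
The distance from $x$ is convex along the geodesic from $y$ to $z$, and its initial derivative is at least $\cos\varphi$.
Hence $d_{\mathbb H}(x,z)\ge a+b\cos\varphi$, and
\[ \psi(d_{\mathbb H}(x,z))-\psi(a)\ge(1-\eta)pBa^{p-1}b\cos\varphi>(1+\eta)Bb^p\ge\psi(b). \]
This violates the triangle inequality, so $S$ contains no such triple.

In the Klein model, geodesics are straight lines.
On a sufficiently small disc around the origin, of hyperbolic radius $r\le t_0/2$, hyperbolic and Euclidean angles differ by at most $\varphi/2$.
By \cite{EF} (see \cite[Lemma 3.5]{LRW}), there is $N_0=N_0(\varphi)$ such that any $N_0$ points of the Euclidean plane include three distinct points forming an angle of at least $\pi-\varphi/2$.
By homogeneity, every hyperbolic disc of radius $r$ contains fewer than $N_0$ points of $S$.
A disc of radius $1$ is covered by a number of such discs which depends only on $r$.
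\end{proof}

\begin{Rem}
For the JSD between Cauchy distributions, there is no second threshold.
In this case $h(t)\to\log2$ as $t\to\infty$.
Given $\alpha>0$, choose $T$ so large that $2^{-1/\alpha}\log2\le h(t)\le\log2$ for all $t\ge T$.
Then $D_{JS}^\alpha$ is a metric on the infinite set $\{e^{kT}i:k\in\mathbb Z\}$.
\end{Rem}

\appendix
\section{On inner products of Euclidean vectors}\label{sec:vectors}

Both lemmas below are standard, and we include their proofs for completeness.
The first is an instance of the polynomial method for spherical codes (\cite{DGS}).

\begin{Lem}\label{lem:obtuse}
If unit vectors $e_1,\dots,e_m\in\mathbb R^n$ satisfy $\langle e_k,e_l\rangle\le1/(2n)$ for $k\ne l$, then $m\le4n$.
\end{Lem}

\begin{proof}
Let $t_{kl}:=\langle e_k,e_l\rangle$.
The matrix $(t_{kl})$ is positive semidefinite, with trace $m$ and rank at most $n$.
Hence $\sum t_{kl}\ge0$ and $\sum t_{kl}^2\ge m^2/n$.
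The off-diagonal terms of the following sum are nonpositive, so
\[ 2m\ge\sum_{k,l}(t_{kl}+1)\Big(t_{kl}-\frac1{2n}\Big)\ge\frac{m^2}n-\frac{m^2}{2n}.\qedhere \]
\end{proof}

The second is the Gilbert-Varshamov argument.

\begin{Lem}\label{lem:code}
Let $\ell\ge1$ and $0<\tau<1$.
There is $\Omega\subset\{-1,1\}^\ell$ such that $|\Omega|\ge\frac12e^{\tau^2\ell/2}$ and $|\langle\omega,\omega'\rangle|\le\tau\ell$ for all distinct $\omega,\omega'\in\Omega$.
\end{Lem}

\begin{proof}
Let $\Omega$ be maximal with the second property.
Then the sets $\{\omega':|\langle\omega,\omega'\rangle|>\tau\ell\}$, $\omega\in\Omega$, cover $\{-1,1\}^\ell$.
By Hoeffding's inequality, each of them contains at most a proportion $2e^{-\tau^2\ell/2}$ of the points.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Lin} J. Lin, Divergence measures based on the Shannon entropy, {\it IEEE Trans. Inform. Theory} 37 (1991), 145--151.

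\bibitem{ES} D. M. Endres and J. E. Schindelin, A new metric for probability distributions, {\it IEEE Trans. Inform. Theory} 49 (2003), 1858--1860.

\bibitem{OV} F. \"Osterreicher and I. Vajda, A new class of metric divergences on probability spaces and its applicability in statistics, {\it Ann. Inst. Statist. Math.} 55 (2003), 639--653.

\bibitem{FT} B. Fuglede and F. Tops{\o}e, Jensen-Shannon divergence and Hilbert space embedding, {\it Proc. IEEE International Symposium on Information Theory} (2004), 31.

\bibitem{OBL} T. M. Os\'an, D. G. Bussandri, and P. W. Lamberti, Monoparametric family of metrics derived from classical Jensen-Shannon divergence, {\it Physica A} 495 (2018), 336--344.

\bibitem{Okamura} K. Okamura, Metrization of powers of the Jensen-Shannon divergence, {\it Kybernetika} 61 (2025), 481--491; arXiv:2302.10070.

\bibitem{DG} L. Danzer and B. Gr\"unbaum, \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee, {\it Math. Z.} 79 (1962), 95--99.

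\bibitem{LRW} E. Le Donne, T. Rajala, and E. Walsberg, Isometric embeddings of snowflakes into finite-dimensional Banach spaces, {\it Proc. Amer. Math. Soc.} 146 (2018), 685--693; arXiv:1609.03377.

\bibitem{EF} P. Erd\H{o}s and Z. F\"uredi, The greatest angle among $n$ points in the $d$-dimensional Euclidean space, in {\it Combinatorial Mathematics}, North-Holland Math. Stud. 75 (1983), 275--283.

\bibitem{LOZ} N. Lebedeva, S. Ohta, and V. Zolotov, Self-contracted curves in spaces with weak lower curvature bound, {\it Int. Math. Res. Not.} (2021), 8623--8656.

\bibitem{DT} E. Durand Cartagena and J. T. Tyson, Metric spaces with small rough angles and the rectifiability of rough self-contracting curves, arXiv:2504.03362.

\bibitem{Topsoe} F. Tops{\o}e, Some inequalities for information divergence and related measures of discrimination, {\it IEEE Trans. Inform. Theory} 46 (2000), 1602--1609.

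\bibitem{Verdu} S. Verd\'u, The Cauchy distribution in information theory, {\it Entropy} 25 (2023), 346.

\bibitem{DGS} P. Delsarte, J. M. Goethals, and J. J. Seidel, Spherical codes and designs, {\it Geom. Dedicata} 6 (1977), 363--388.

\end{thebibliography}
\end{document}
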